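# The Limits of Variance Reduced Value Iteration for Finite Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced value iteration combines a few exact products with the transition matrix and many sampled transitions. Consider a Markov Decision Process (MDP) with $|S|$ states, $|A|$ actions, horizon $H$, time-independent transitions, and time-independent rewards in $[-M,M]$. Sidford, Wang, Wu and Ye compute an $\epsilon$-optimal policy from $K$ products and $\tilde O(|S||A|H^5M^2/((K+1)^2\epsilon^2))$ samples. We show that the optimal number of samples is

$$\tilde\Theta\left(\frac{|S||A|H^3M^2}{(K+1)^2\epsilon^2}\right),$$

provided that $|A|\ge2$, $|S|\ge 8H$, and $K+1$ is below $\min\{H,(HM/\epsilon)^{2/3}\}$ by a polylogarithmic factor. The lower bound holds for all randomized adaptive algorithms, with arbitrary real query vectors and exact answers.

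Thus the linear convergence that variance reduction gives for discounted MDPs has no finite horizon analogue in this query model. We also determine the optimal total query cost when a product costs $|S|^2|A|$ and a sample costs $1$. This needs the same conditions on $|S|$ and $|A|$, and that $H$ and $HM/\epsilon$ are at least polylogarithmic. At intermediate accuracies the cost is $\tilde\Theta(|S|^{5/3}|A|H(M/\epsilon)^{2/3})$. All of our bounds count queries rather than arithmetic operations.

## 1 Introduction

Dynamic programming for an MDP repeatedly evaluates expectations $p_a(i)^\top v$, where $v$ is a value vector and $p_a(i)$ is the distribution of the next state after action $a$ at state $i$. One product of the transition matrix with $v$ gives all of these numbers exactly. Sampling gives them cheaply, but with error. Variance reduced value iteration [SWWY17] uses a product for a reference vector, and samples for the difference between the current values and the reference.

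The method behaves differently in its two original applications. For discounted MDPs, the numbers of products and samples both grow polylogarithmically in $1/\epsilon$. For finite horizon MDPs, [SWWY17] take one product every $L$ steps and draw $\tilde O(|S||A|L^2H^3M^2/\epsilon^2)$ samples. Balancing the two costs gives their bound

$$\tilde O\left(|S|^{5/3}|A|\,H^{5/3}(M/\epsilon)^{2/3}\right).\tag{1.1}$$

One might suspect that the polynomial dependence on $1/\epsilon$ comes from this particular schedule. An algorithm could make several passes over the horizon, refine its references, or spend its products on sketches of the transition matrix. In this paper we determine how much any such strategy can gain, over a wide range of parameters.

### 1.1 Our Results

A *$(K,N)$-algorithm* knows the rewards and accesses the transitions through at most $K$ products and at most $N$ samples, chosen adaptively. We use $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ to suppress factors polylogarithmic in $|S|$, $|A|$, $H$, $HM/\epsilon$ and $1/\delta$. Our main result is a lower bound.

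**Theorem 1.1 (Lower Bound).** *There is an absolute constant $c\in(0,1)$ with the following property. Let $|A|\ge2$, $|S|\ge8H$ and $K\ge0$, and put $\bar K=(K+1)\ln|A|$. Suppose that*

$$\bar K\le c\cdot\min\left\{H,\ \left(\frac{H^2M^2}{\epsilon^2\ln(|S||A|)}\right)^{1/3}\right\}.\tag{1.2}$$

*If a $(K,N)$-algorithm returns an $\epsilon$-optimal policy with probability at least $9/10$ on every MDP with these parameters, then*

$$N\ge c\cdot\frac{|S||A|H^3M^2}{\bar K^2\epsilon^2}.$$

For example, take two actions and $|S|\ge 8H$. Backward induction solves the problem exactly with $H$ products. With a small constant fraction of that number, the required number of samples grows like $\epsilon^{-2}$ as $\epsilon\to0$.

The lower bound is attained up to logarithmic factors.

**Theorem 1.2 (Upper Bound).** *Let $0\le K<H$, $\epsilon\in(0,HM]$ and $\delta\in(0,1)$. There is a $(K,N)$-algorithm that returns an $\epsilon$-optimal policy with probability at least $1-\delta$, where*

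$$N=\tilde O\left(|S||A|\left[\frac{H^3M^2}{(K+1)^2\epsilon^2}+H\right]\right).$$

Under (1.2) the first term dominates. In that range, the sample bound of [SWWY17] can therefore be improved by a factor of $H^2$ and, up to logarithms, by no more.

Define the *query cost* of a $(K,N)$-algorithm as $K|S|^2|A|+N$. This is the accounting that leads to (1.1).

**Corollary 1.3 (Optimal Query Cost).** *Let $|A|\ge2$, $|S|\ge8H$ and $\min\{H,HM/\epsilon\}\ge C\ln^2(|S||A|)$, for a sufficiently large absolute constant $C$. The least query cost of finding an $\epsilon$-optimal policy with probability $9/10$ is*

$$\tilde\Theta\left(\min\left\{\frac{|S||A|H^3M^2}{\epsilon^2},\ \ |S|^{5/3}|A|H\left(\frac M\epsilon\right)^{2/3},\ \ |S|^2|A|H\right\}\right).$$

The three terms correspond to pure sampling, variance reduction and backward induction. The middle term is the smallest when $|S|^{-1/2}\le\epsilon/M\le H^{3/2}|S|^{-1/2}$. It has the same exponents of $|S|$ and $\epsilon$ as (1.1), with $H$ in place of $H^{5/3}$.

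These are not statements about running time. Our algorithm uses each sample for up to $H$ time steps, and our lower bound does not cover other ways of reading the transition matrix.

### 1.2 Approach Overview

**The hard instance.** We divide the horizon into $d\approx K$ blocks of length $L\approx H/K$. Using $O(H)$ deterministic states, we build value vectors of magnitude about $L$ that point in a new orthogonal direction in each block. Every other state waits, and enters this gadget with probability $1/H$ per step. The best action in block $b$ depends on the $b$-th coordinate of an unknown entry distribution.

Products can reveal only a small fraction of the $d$ directions. The remaining coordinates must be learned to accuracy $\epsilon/L$ from observed entries. This suggests a need for $H(L/\epsilon)^2$ samples per state-action pair.

**Combining the two kinds of query.** The main difficulty is that products are noiseless and may depend on earlier samples. Their answers can in turn make those samples more informative. We hide each signal in Gaussian noise, and split the signal according to the *final* transcript. One part lies in the span of the measured directions, and we charge it to the Gaussian prior. The other part is invisible to every product, and we charge it to the curvature of the sample likelihood. This gives an additive bound on the information from both sources (Lemma 4.5).

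**The algorithm.** Suppose that the values $u_t$ satisfy the Bellman inequalities from above. For a fixed lag $\ell\le 2L$, and $L$ at least the current error, the differences $u_t-u_{t-\ell}$ have total variance $O(L^2)$ along an entire near-optimal trajectory. With the references of [SWWY17] the lag changes at every step, so this bound does not apply directly. We instead use the *average* of the preceding block as the reference, and convexity transfers the bound. We then halve the error by solving a residual problem, using an adaptation of a routine of Chen, Lu and Zhang [CLZ26].

## 2 Previous Work

**Sampling-Based Methods.** The sample complexity of discounted MDPs was determined in [AMK13, SWW+18, AKY20, LWCC20]. For finite horizon MDPs with time-independent transitions, [SWW+18] give upper and lower bounds of order $|S||A|H^3M^2/\epsilon^2$, up to logarithms, for $\epsilon$ below a constant multiple of $M$. See also [DB15] for episodic learning. These results concern $K=0$. Our contribution is the dependence on $K$.

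**Variance Reduction.** Jin, Karmarkar, Sidford and Wang accelerate the discounted algorithm of [SWWY17] by truncating its updates [JKSW24]. In [JKSW25] they study products and samples as separate resources, which is the model used here, and prove upper bounds for discounted and average-reward MDPs. The algorithm of [CLZ26] combines truncation with optimistic values and dyadic differences, and is sample-optimal for those two objectives with small memory. We borrow from it both the use of Bellman inequalities to control total variance and the design of the subroutine in Section 5.3.

**Lower Bounds.** Chen and Wang [CW17] bound the number of input entries that an MDP algorithm must read. The lower bounds of [GG19, LR25] concern iterative methods that obey a span condition. Our proof uses several familiar tools:

- Assouad's coordinatewise method, as applied to adaptive sensing in [ACD13];
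- Gaussian conditioning for exact matrix-vector queries, as in [SER18];
- sequences with zero periodic autocorrelation [Chu72].

We know of no earlier lower bound for finite horizon MDPs that permits both products and samples.

**Summary.** Table 1 compares the bounds.

| Result | Products | Samples per state-action pair | Reference |
|---|---|---|---|
| Backward induction | $H$ | $0$ | classical |
| Variance reduced value iteration | $K$ | $\tilde O(H^5/((K+1)^2\epsilon^2))$ | [SWWY17] |
| Sampling only, small $\epsilon$ | $0$ | $\tilde\Theta(H^3/\epsilon^2)$ | [SWW+18] |
| Lower bound, under the hypotheses of Theorem 1.1 | $K$ | $\tilde\Omega(H^3/((K+1)^2\epsilon^2))$ | This paper |
| Upper bound | $K$ | $\tilde O(H^3/((K+1)^2\epsilon^2)+H)$ | This paper |

*Table 1: Queries used to find an $\epsilon$-optimal policy, with $M=1$.*

## 3 Preliminaries

A finite horizon MDP consists of states $S$, actions $A$, probability vectors $p_a(i)\in\mathbb R^S$, rewards $r_a(i)\in[-M,M]$ and a horizon $H$. By rescaling, we take $M=1$ in all proofs. The index $t$ counts the steps that remain, and inequalities between vectors are entrywise.

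**Definition 3.1 (Values and Policies).** Let $T(v)_i=\max_a[r_a(i)+p_a(i)^\top v]$. The optimal values are $v_0^*=0$ and $v_t^*=T(v_{t-1}^*)$. A *policy* $\pi$ assigns an action to every *node* $x=(i,t)$, where $i\in S$ and $1\le t\le H$. Its values are $v_0^\pi=0$ and $v_t^\pi(i)=r_a(i)+p_a(i)^\top v_{t-1}^\pi$, where $a=\pi(i,t)$. It is *$\epsilon$-optimal* if $\|v_H^*-v_H^\pi\|_\infty\le\epsilon$.

**Definition 3.2 (Queries).** A *product* takes any $v\in\mathbb R^S$ and returns $p_a(i)^\top v$ for all $(i,a)$. A *sample* takes one pair $(i,a)$ and returns an independent draw from $p_a(i)$. A $(K,N)$-algorithm may interleave these queries using any randomized measurable rule. It respects both budgets on every run.

### 3.1 Value Iteration Facts

A *table* is a sequence $f=(f_0,\dots,f_H)$ of vectors in $\mathbb R^S$. For a node $x=(i,t)$ write

$$f(x)=f_t(i),\qquad P_af(x)=p_a(i)^\top f_{t-1},\qquad \mathrm{Var}_af(x)=\mathrm{Var}_{j\sim p_a(i)}[f_{t-1}(j)].$$

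For costs $g(x,a)$, let $J^\pi[g]$ be the table of expected total costs under $\pi$. It vanishes at $t=0$ and satisfies $J^\pi[g](x)=g(x,\pi(x))+P_{\pi(x)}J^\pi[g](x)$.

We call $u$ a *$D$-upper table* if $u_0=0$, $u_t\ge T(u_{t-1})$ for all $t\ge1$, and $u\le v^*+D$. Its *slack* is

$$s(x,a)=u(x)-r_a(i)-P_au(x)\ge0.$$

The next two facts are proved in Appendix A.

**Lemma 3.3 (Comparison).**

1. *We have $\|v_t^*-v_{t-1}^*\|_\infty\le1$.*
2. *If $f_0\ge0$ and $f(x)\ge g(x,\pi(x))+P_{\pi(x)}f(x)$ at all nodes, then $f\ge J^\pi[g]$. The same holds with all three inequalities reversed.*
3. *An upper table satisfies $J^\pi[s]=u-v^\pi$ for every $\pi$. In particular, $u\ge v^*$.*

**Lemma 3.4 (Variance Potential).** *The function $h_R(y)=y-y^2/(2R)$ is increasing on $[0,R]$ and takes values in $[0,R/2]$ there. If $X\in[0,R]$ is random, $y\in[0,R]$, $e\ge0$ and $y\ge\mathbb EX-e$, then*

$$h_R(y)\ge\mathbb Eh_R(X)+\frac{\mathrm{Var}X}{2R}-e.$$

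## 4 The Lower Bound

This section proves Theorem 1.1 in four steps:

- Section 4.1 constructs a family of MDPs and computes the loss of a policy.
- Section 4.2 puts a distribution on the family.
- Section 4.3 bounds the information obtained from products and samples.
- Section 4.4 compares this with the information that a good policy requires.

Let $\lambda^2=32\ln(200|A|)$, and let $d$ be the smallest odd integer with $d\ge20\lambda^2(K+1)$. Put

$$L=\lfloor H/d\rfloor,\qquad \rho=\frac{11000\,\epsilon}{L},\qquad \sigma=\frac\rho\lambda.$$

Then $d=\Theta(\bar K)$. For small enough $c$, condition (1.2) gives

$$L\ge2,\qquad \frac H2\le dL\le H,\qquad d\rho^2=O\left(\frac{c^3}{\ln(|S||A|)}\right).\tag{4.1}$$

### 4.1 The Hard Instances

Let $\zeta$ be a primitive $d$-th root of unity. For $q\in\{\pm1,\pm\sqrt{-1}\}$ and $j\in\mathbb Z_d$, put $c_{q,j}=\mathrm{Re}(q\zeta^{j^2})$.

**Cycle states.** For each $q$ we create a cycle with states $(q,y)$, $y\in\mathbb Z_{dL}$. For $0\le\tau<L$, define

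$$\Delta(\tau)=\min\{\tau,L-\tau\},\qquad F_q(jL+\tau)=c_{q,j}\Delta(\tau).$$

Every action at $(q,y)$ moves to $(q,y+1)$ and earns $F_q(y+1)-F_q(y)\in[-1,1]$.

Let $E$ be the set of the $4d$ *entry states* $\omega=(q,jL)$. Define $\phi(\omega)\in[-1,1]^d$ by $\phi_b(\omega)=c_{q,j+b}$ for $b\in\mathbb Z_d$. The rewards telescope, so under every policy

$$v^\pi_{bL+\tau}(\omega)=\phi_b(\omega)\Delta(\tau),\tag{4.2}$$

where the subscript of $\phi$ is read modulo $d$.

**Lemma 4.1 (Orthogonality).** *For uniform $\omega\in E$, we have $\mathbb E\phi_b(\omega)=0$ and $\mathbb E[\phi_b(\omega)\phi_{b'}(\omega)]=\frac12\mathbf 1[b=b']$. Moreover, $|\sum_b\phi_b(\omega)|\le\sqrt d$ for every $\omega$.*

*Proof.* Replacing $q$ by $-q$ negates $\phi$, which gives the first claim. Since $d$ is odd,

$$\sum_{j\in\mathbb Z_d}\zeta^{(j+b)^2-(j+b')^2}=\zeta^{b^2-b'^2}\sum_j\zeta^{2j(b-b')}=d\cdot\mathbf 1[b=b'].$$

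The average of $\mathrm{Re}(qz)\mathrm{Re}(qz')$ over $q$ is $\frac12\mathrm{Re}(z\overline{z'})$, which gives the second claim. Setting $b'=0$ and summing the display over $b$ gives $|\sum_j\zeta^{j^2}|^2=d$, and the third claim follows. ∎

**Decision states.** The cycles use at most $4H\le|S|/2$ states. All other states are *decision states*, and have reward zero. Each action $a$ at a decision state $i$ has a parameter $\theta^{i,a}\in\mathbb R^d$. The action stays at $i$ with probability $1-1/H$. Otherwise it *exits* to an entry state drawn from $\mu_{\theta^{i,a}}$, where

$$\mu_\theta(\omega)=\frac{1+\langle\theta,\phi(\omega)\rangle}{4d}.$$

We call the parameters *valid* if $|\langle\theta^{i,a},\phi(\omega)\rangle|\le1/4$ for all $i,a,\omega$. Valid parameters define an MDP, and the rewards do not depend on them.

Below, $\mathrm{avg}$ denotes an average in which $i$ is a uniform decision state, $a\in A$ and $b\in\{0,\dots,d-1\}$ are uniform, and $\tau$ has weight proportional to $\Delta(\tau)$. We write $\pi(i,b,\tau)=\pi(i,bL+\tau+1)$.

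**Lemma 4.2 (Loss of a Policy).** *For valid parameters, every $\epsilon$-optimal policy satisfies*

$$\epsilon\ge\frac L{55}\,\mathrm{avg}_{i,b,\tau}\left[\max_a\theta_b^{i,a}-\theta_b^{i,\pi(i,b,\tau)}\right].$$

*Proof.* Let $i$ be a decision state and write $t-1=bL+\tau$. By (4.2) and Lemma 4.1,

$$v_t^\pi(i)=\left(1-\frac1H\right)v_{t-1}^\pi(i)+\frac{\Delta(\tau)}{2H}\,\theta_b^{i,\pi(i,t)}.$$

The optimal policy maximizes the last term at each $t$. Unroll the recursion for $v^*-v^\pi$, keep the terms with $t\le dL$, and use $(1-1/H)^{H-1}\ge1/\mathrm e$. This gives

$$v_H^*(i)-v_H^\pi(i)\ge\frac1{2\mathrm eH}\sum_{b=0}^{d-1}\sum_{\tau=0}^{L-1}\Delta(\tau)\left[\max_a\theta_b^{i,a}-\theta_b^{i,\pi(i,b,\tau)}\right].$$

Now $\sum_\tau\Delta(\tau)=\lfloor L^2/4\rfloor\ge L^2/5$, $dL\ge H/2$ and $20\mathrm e<55$. Averaging over $i$ completes the proof. ∎

### 4.2 A Random Instance

For each decision state $i$ and block $b$, draw an independent label $\xi_{i,b}$. It equals $\bot$ with probability $1/2$, and is otherwise a uniform action. Set

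$$\theta_b^{i,a}=\rho\,\mathbf 1[\xi_{i,b}=a]+\sigma G_b^{i,a},$$

where the $G_b^{i,a}$ are independent standard Gaussians.

**Lemma 4.3 (Validity).** *The parameters are valid with probability at least $99/100$.*

*Proof.* Fix $i,a,\omega$. By Lemma 4.1 and (4.1), the mean of $\langle\theta^{i,a},\phi(\omega)\rangle$ has absolute value at most $\rho\sqrt d/(2|A|)\le1/8$. The $d$ summands are independent. By Hoeffding's lemma, the centered sum is sub-Gaussian with variance proxy $d(\rho^2/4+\sigma^2)\le d\rho^2$. A union bound gives a failure probability of at most $2|S|^2|A|\exp(-1/(128d\rho^2))$. By (4.1), this is at most $1/100$ for small $c$. ∎

Conditioning on validity would destroy the Gaussian structure. We instead define the answers to queries for *all* parameters.

Fix an odd $C^2$ function $\chi:\mathbb R\to[-\frac12,\frac12]$ with bounded first and second derivatives, such that $\chi(y)=y$ for $|y|\le1/4$. Let $C_0$ be an absolute constant bounding the absolute value of the second derivative of $\ln(1+\chi(y))$.

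- Products are computed from the linear formula for $\mu_\theta$, even if it has negative entries.
- Sampled exits are drawn with probabilities $(1+\chi(\langle\theta,\phi(\omega)\rangle))/(4d)$. These sum to one, because $\chi$ is odd and $q\mapsto-q$ negates $\phi$.

For valid parameters these are the true oracles of the MDP. We run the algorithm in this extended experiment with its budgets enforced. If it produces no policy, we assign it an arbitrary one.

### 4.3 Information from Products and Samples

The *transcript* $\mathcal T$ consists of the algorithm's random seed, its queries and their answers.

A product with $v$ reveals exactly the numbers $\langle\theta^{i,a},y\rangle$, where $y=\sum_{\omega\in E}v(\omega)\phi(\omega)$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of all these vectors $y$. Let $\mathcal E_{i,a}$ be the multiset of exits sampled from $(i,a)$. With $e_b$ the $b$-th unit vector, define

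$$\kappa_b^{i,a}=C_0\sum_{\omega\in\mathcal E_{i,a}}\langle\phi(\omega),\Pi e_b\rangle^2.$$

These quantities are functions of the transcript. Since $I-\Pi$ has rank at most $K$ and $\|\Pi\phi(\omega)\|_2^2\le d$, every transcript satisfies

$$\sum_b(1-\Pi_{bb})\le K,\qquad \sum_b\kappa_b^{i,a}\le C_0\,d\,|\mathcal E_{i,a}|.\tag{4.3}$$

**Lemma 4.4 (Posterior).** *Fix all labels. Given $\mathcal T$, the vectors $\theta^{i,a}$ are independent. Each is supported on the affine space $V$ of vectors consistent with its product answers, which is a translate of the range of $\Pi$. Its density with respect to Lebesgue measure on $V$ is proportional to $\nu(\theta)\mathcal L(\theta)$, where $\nu$ is its Gaussian prior density and*

$$\mathcal L(\theta)=\prod_{\omega\in\mathcal E_{i,a}}\bigl(1+\chi(\langle\theta,\phi(\omega)\rangle)\bigr).$$

*Proof.* We use induction on the number of queries. The next query is determined by the transcript so far, so only its answer changes the conditional law.

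A sampled exit multiplies the density of one vector by the stated factor, by Bayes' rule. Any other sample outcome has a probability that does not depend on the parameters.

A product reveals one linear functional of each vector. If the functional is constant on the current affine space, nothing changes. Otherwise, by Fubini's theorem, the conditional density is the normalized restriction of the current density to the observed level set.

Each of these updates preserves independence. ∎

Let $\mathbb P_{i,b}^{\bot}$ and $\mathbb P_{i,b}^{a}$ be the laws of $\mathcal T$ given $\xi_{i,b}=\bot$ and given $\xi_{i,b}=a$.

**Lemma 4.5 (Divergence Bound).** *For every decision state $i$, action $a$ and block $b$,*

$$\mathrm{KL}\bigl(\mathbb P_{i,b}^\bot\,\big\|\,\mathbb P_{i,b}^a\bigr)\le\frac12\,\mathbb E\left[\lambda^2(1-\Pi_{bb})+\rho^2\kappa_b^{i,a}\ \middle|\ \xi_{i,b}=\bot\right].$$

*Proof.* By joint convexity of the divergence, it suffices to prove the bound with all other labels fixed. Write $\theta=\theta^{i,a}$. Changing $\xi_{i,b}$ from $\bot$ to $a$ shifts the prior mean of $\theta$ by $\rho e_b$, and changes nothing else.

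For real $h$, let $\mathbb Q_h$ be the law of $\mathcal T$ when this shift is $he_b$. Let $\mathbb E_0$ denote expectation at $h=0$. In that case the prior density $\nu$ of $\theta$ is that of $N(\bar\theta,\sigma^2I)$, with $\bar\theta_b=0$. The law of $\mathcal T$ given all parameters does not depend on $h$, so

$$Z_h:=\frac{d\mathbb Q_h}{d\mathbb Q_0}=\mathbb E_0\left[\frac{\nu(\theta-he_b)}{\nu(\theta)}\,\middle|\,\mathcal T\right]=\mathbb E_0\left[\exp\left(\frac{h\theta_b}{\sigma^2}-\frac{h^2}{2\sigma^2}\right)\middle|\,\mathcal T\right].\tag{4.4}$$

Fix a transcript. By Lemma 4.4,

$$Z_h=\frac{\int_V\nu(\theta-he_b)\mathcal L(\theta)\,d\theta}{\int_V\nu(\theta)\mathcal L(\theta)\,d\theta}.$$

Split $e_b=e'+e''$ with $e'=\Pi e_b$, so that $\|e''\|_2^2=1-\Pi_{bb}$. Translation by $he'$ preserves $V$ and its Lebesgue measure. Substituting $\theta+he'$ for $\theta$ in the numerator gives

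$$Z_h=\mathbb E_0\left[\frac{\nu(\theta-he'')}{\nu(\theta)}\cdot\frac{\mathcal L(\theta+he')}{\mathcal L(\theta)}\,\middle|\,\mathcal T\right].$$

By direct calculation and by Taylor's theorem, respectively,

$$\ln\frac{\nu(\theta-he'')}{\nu(\theta)}=\frac{h\langle\theta-\bar\theta,e''\rangle}{\sigma^2}-\frac{h^2(1-\Pi_{bb})}{2\sigma^2},$$

$$\ln\frac{\mathcal L(\theta+he')}{\mathcal L(\theta)}\ge h\langle\nabla\ln\mathcal L(\theta),e'\rangle-\frac{h^2}2\kappa_b^{i,a}.$$

Jensen's inequality now shows that, for every real $h$,

$$\ln Z_h\ge hW-\frac{h^2}2\left(\frac{1-\Pi_{bb}}{\sigma^2}+\kappa_b^{i,a}\right),\tag{4.5}$$

where $W$ depends on the transcript but not on $h$. It is finite, because the posterior has Gaussian tails and $\nabla\ln\mathcal L$ is bounded.

Both sides of (4.5) are differentiable in $h$ and vanish at $h=0$. Since the inequality holds for both signs of $h$, their derivatives at $0$ agree. By (4.4), this means that $W=\mathbb E_0[\theta_b\mid\mathcal T]/\sigma^2$, and hence $\mathbb E_0W=0$.

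Finally, $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_\rho)=-\mathbb E_0\ln Z_\rho$. Taking expectations in (4.5) at $h=\rho=\lambda\sigma$ proves the claim. ∎

### 4.4 Completing the Lower Bound

*Proof of Theorem 1.1.* Let $\pi$ be the output. Define the fraction of missed labels and the fraction of unusually noisy blocks:

$$X=\mathrm{avg}_{i,b,\tau}\,\mathbf 1\bigl[\xi_{i,b}\ne\bot,\ \pi(i,b,\tau)\ne\xi_{i,b}\bigr],\qquad Y=\mathrm{avg}_{i,b}\,\mathbf 1\bigl[\max_a|G_b^{i,a}|>\lambda/4\bigr].$$

*A correct algorithm misses few labels.* We have $\mathbb EY\le2|A|\exp(-\lambda^2/32)=0.01$. In a labelled block that is not counted by $Y$, the labelled action has a coordinate $\theta_b^{i,a}$ that exceeds those of all other actions by at least $\rho/2$. So if the parameters are valid and $\pi$ is $\epsilon$-optimal, Lemma 4.2 gives

$$\epsilon\ge\frac{L\rho}{110}(X-Y)=100\,\epsilon\,(X-Y).$$

This event has probability at least $0.89$, and $X\le1$ always. Hence $\mathbb EX\le0.11+0.01+0.01=0.13$.

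*Missing few labels requires information.* Let $\mathrm{TV}_{i,b,a}$ be the total variation distance between $\mathbb P_{i,b}^\bot$ and $\mathbb P_{i,b}^a$. The output is a function of the transcript, so

$$\mathbb EX=\tfrac12\,\mathrm{avg}_{i,b,\tau,a}\,\mathbb P_{i,b}^a[\pi(i,b,\tau)\ne a]\ge\tfrac12\left(1-\frac1{|A|}-\mathrm{avg}_{i,b,a}\mathrm{TV}_{i,b,a}\right).$$

As $|A|\ge2$, the average distance is at least $0.24$. By Pinsker's and Jensen's inequalities,

$$\mathrm{avg}_{i,b,a}\,\mathrm{KL}(\mathbb P_{i,b}^\bot\|\mathbb P_{i,b}^a)\ge2(0.24)^2>\tfrac1{10}.$$

*Information requires samples.* The quantity inside the expectation in Lemma 4.5 is nonnegative, and the conditioning event has probability $1/2$. Each divergence is therefore at most $\mathbb E[\lambda^2(1-\Pi_{bb})+\rho^2\kappa_b^{i,a}]$.

A sample at a decision state is an exit with probability $1/H$, regardless of the past. Thus $\mathbb E\sum_{i,a}|\mathcal E_{i,a}|\le N/H$. There are at least $|S|/2$ decision states, so (4.3) gives

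$$\frac1{10}\le\frac{\lambda^2K}d+C_0\rho^2\,\frac{2N}{H|S||A|}.$$

The first term on the right is at most $1/20$. Therefore

$$N\ge\frac{H|S||A|}{40C_0\rho^2}=\Omega\left(\frac{|S||A|HL^2}{\epsilon^2}\right)=\Omega\left(\frac{|S||A|H^3}{\bar K^2\epsilon^2}\right).\qquad∎$$

## 5 A Matching Algorithm

This section proves Theorem 1.2:

- Section 5.1 gives a one-sided estimator.
- Section 5.2 shows that block averages are good references.
- Section 5.3 solves a residual problem with $\tilde O(H)$ samples per pair.
- Section 5.4 combines these pieces to halve the error repeatedly.

The confidence parameter $\Lambda\ge1$ is fixed in Section 5.4.

### 5.1 One-Sided Estimates

> **Algorithm 1:** $\mathtt{Upper}(f,R,\alpha,n)$
>
> *Input:* a table $f$ with entries in an interval of length $R$, a number $\alpha\in(0,1]$, and an integer $n\ge1$.
>
> 1. For each $(i,a)$, draw fresh samples $j_1,j_1',\dots,j_n,j_n'$ from $p_a(i)$.
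> 2. Using these same samples for every $t$, return at $((i,t),a)$ the number
> $$\frac1n\sum_{k=1}^n\left[f_{t-1}(j_k)+\frac\alpha R\bigl(f_{t-1}(j_k)-f_{t-1}(j_k')\bigr)^2\right]+\frac{3\Lambda R}{\alpha n}.$$

**Lemma 5.1 (Sample Concentration).** *With probability at least $1-2|S||A|H\exp(-\Lambda)$, the output $\hat y$ of $\mathtt{Upper}$ satisfies, for all $x$ and $a$,*

$$0\le\hat y(x,a)-P_af(x)\le\frac{4\alpha}R\mathrm{Var}_af(x)+\frac{6\Lambda R}{\alpha n}.$$

*Proof.* Fix $(x,a)$ and let $V=\mathrm{Var}_af(x)$. Each summand has mean $P_af(x)+2\alpha V/R$ and lies in an interval of length $2R$. Its standard deviation is at most $\sqrt V+\alpha\sqrt{2V}\le\sqrt{6V}$.

By Bernstein's inequality, with probability at least $1-2\exp(-\Lambda)$ the average differs from its mean by at most

$$\sqrt{\frac{12V\Lambda}n}+\frac{4R\Lambda}{3n}\le\frac{2\alpha V}R+\frac{3\Lambda R}{\alpha n}.$$

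The last step is the AM–GM inequality. A union bound finishes the proof, and it needs no independence between different $t$. ∎

### 5.2 Block Averages as References

Extend an upper table $u$ by $u_t=0$ for $t<0$. Given an integer $L\ge1$, define the reference table

$$z_t=\frac1L\sum_{t'=(b-1)L}^{bL-1}u_{t'},\qquad b=\lfloor t/L\rfloor.\tag{5.1}$$

This table is constant on blocks and is zero on the first block. Hence $\lfloor(H-1)/L\rfloor$ products give $P_az(x)$ for all $x$ and $a$.

**Lemma 5.2 (Total Variance).** *Let $u$ be a $D$-upper table with slack $s$, and let $R=4L+2D$. Then $|u-z|\le R/2$, and every policy $\pi$ satisfies*

$$J^\pi[\mathrm{Var}(u-z)]\le4R\,(R+J^\pi[s]).$$

*Proof.* For $1\le\ell<2L$, let $f_t^\ell=R/2+u_{t-\ell}-u_t$. Lemma 3.3 gives $|u_t-u_{t-\ell}|\le\ell+D\le R/2$, so $f^\ell$ has entries in $[0,R]$.

For every node $x=(i,t)$ and action $a$,

$$u_{t-\ell}(i)\ge r_a(i)+p_a(i)^\top u_{t-\ell-1}-\mathbf 1[t\le\ell].$$

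For $t>\ell$ this is the Bellman inequality, and for $t\le\ell$ it says that $r_a(i)\le1$. Subtracting the identity that defines the slack gives

$$f^\ell(x)\ge P_af^\ell(x)-s(x,a)-\mathbf 1[t\le\ell].$$

Apply Lemma 3.4 at each step of a trajectory of $\pi$, and sum the expectations. The terms involving $h_R$ telescope, leaving

$$\frac{J^\pi[\mathrm{Var}f^\ell]}{2R}\le\frac R2+J^\pi[s]+\ell\le R+J^\pi[s].$$

Each $u_t-z_t$ is an average of $u_t-u_{t-\ell}$ over $L$ distinct lags $1\le\ell<2L$. This gives $|u-z|\le R/2$. By convexity of the variance, it also gives

$$\mathrm{Var}_a(u-z)\le\frac1L\sum_{\ell=1}^{2L-1}\mathrm{Var}_af^\ell.$$

Combining the last two displays proves the lemma. ∎

### 5.3 The Residual Problem

The next routine minimizes known nonnegative costs $g(x,a)$, which may depend on time. It adapts the halving procedure of [CLZ26], whose truncated updates go back to [JKSW24]. We update all $H$ time steps in parallel, so that they can share samples. We give a full proof, because the result of [CLZ26] does not cover this sharing.

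The routine assumes that the optimal cost is at most $1$. Set

$$\eta=\frac1H,\quad m=\lceil\log_2(3H+1)\rceil,\quad \alpha=\frac1{2304m},\quad n=\left\lceil\frac{288m\Lambda}\alpha\right\rceil,\quad R_j=2^j\eta.$$

For $0\le k\le3H$, let $k_j=2^j\lfloor k/2^j\rfloor$, so that $k_0=k$ and $k_m=0$. From its iterates $w^k$, the routine computes the tables

$$\psi_j^k=\frac{\eta k_j}2+h_{R_j}(w^k-w^{k_j}),$$

$$\Psi^k_t=w^k_t+\frac1{24m}\sum_{j=1}^m(\psi_j^k)_t+\frac{\eta k}{24}+\max\{0,\,2-\eta(k-t)\}.$$

> **Algorithm 2:** $\mathtt{Residual}(g)$
>
> 1. Set $w^0=0$ and $y^0=0$. All iterates $w^k$ vanish at $t=0$.
> 2. For $k=0,\dots,3H-1$:
>    - If $k\ge1$, let $2^j$ be the largest power of two dividing $k$, and set $y^k=y^{k-2^j}-\mathtt{Upper}(w^{k-2^j}-w^k,\,R_j,\,\alpha,\,2^jn)$.
>    - At each node $x$, let $q^k(x)=\min_a[g(x,a)+y^k(x,a)]$, attained by the action $a^k(x)$.
>    - Set $w^{k+1}(x)=\mathrm{median}\{w^k(x),\ q^k(x),\ w^k(x)+\eta\}$.
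> 3. At each node $x$, let $k(x)$ be the smallest $k\in\{0,\dots,3H\}$ that minimizes $\Psi^k(x)$. Set $\pi(x)=a^{k(x)-1}(x)$, or choose any action if $k(x)=0$.
> 4. Return $(w^{3H},\pi)$.

**Lemma 5.3 (Quality and Cost of $\mathtt{Residual}$).** *The routine uses no products and $O(Hm^3\Lambda)$ samples per pair. Suppose that $g\ge0$ and that $J^{\pi^\circ}[g]\le1$ for some policy $\pi^\circ$. Then, with probability at least $1-6|S||A|H^2\exp(-\Lambda)$, its output satisfies*

$$0\le w\le1,\qquad w(x)\le g(x,a)+P_aw(x)\ \text{ for all }x,a,\qquad J^\pi[g]\le w+\tfrac14.$$

*Proof.* Scale $j<m$ is used at most $3H/2^j$ times, with $2^{j+1}n$ samples each time. This gives the sample bound.

Each entry increases by an amount in $[0,\eta]$ per iteration, so all calls to $\mathtt{Upper}$ meet its range condition. Each call uses fresh samples. We work on the event that all calls satisfy Lemma 5.1, which has the stated probability.

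*Estimation error.* Fix $k<3H$, a node $x$ and an action $a$. Put

$$e=P_aw^k(x)-y^k(x,a),\qquad V_j=\frac{\mathrm{Var}_a(w^k-w^{k_j})(x)}{R_j},$$

and note that $V_0=0$. The number $y^k(x,a)$ is a sum of lower estimates of $P_a(w^{k_j}-w^{k_{j+1}})(x)$, over the $j<m$ with $k_j\ne k_{j+1}$. The variance of the $j$-th difference is at most $R_j(2V_j+4V_{j+1})$. Hence

$$0\le e\le24\alpha\sum_{j=1}^mV_j+\frac{6m\Lambda\eta}{\alpha n}\le\frac1{96m}\sum_{j=1}^mV_j+\frac\eta{48}.\tag{5.2}$$

*Bellman inequalities.* We claim that

$$w^k(x)\le g(x,a)+P_aw^k(x)\quad\text{for all }k,x,a.\tag{5.3}$$

This holds for $k=0$. If it holds for $k$, then $e\ge0$ and monotonicity of the iterates give

$$w^{k+1}(x)\le\max\{w^k(x),q^k(x)\}\le g(x,a)+P_aw^k(x)\le g(x,a)+P_aw^{k+1}(x).$$

Lemma 3.3 now gives $w^k\le J^{\pi^\circ}[g]\le1$. This proves the first two conclusions.

*One step of the potential.* We have $0\le\psi_j^k\le\eta k\le3$. Also $w^{k+1}-w^{k_j}$ has entries in $[0,R_j]$, and

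$$\psi_j^{k+1}\ge\frac{\eta k_j}2+h_{R_j}(w^{k+1}-w^{k_j})\ge\psi_j^k.\tag{5.4}$$

The first inequality is an equality if $(k+1)_j=k_j$. Otherwise it holds because $\psi_j^{k+1}=\eta k_j/2+R_j/2$.

Call step $k$ *truncated at $x$* if $w^{k+1}(x)<q^k(x)$. In that case $w(x)$ rises by $\eta$, while the last term of $\Psi$ falls by at most $\eta$. By (5.4), a truncated step therefore has $\Psi^{k+1}(x)\ge\Psi^k(x)$.

Suppose instead that the step is not truncated at $x$, and let $a=a^k(x)$. Then

$$w^{k+1}(x)\ge g(x,a)+P_aw^k(x)-e.$$

Subtracting (5.3) at index $k_j$ gives $(w^{k+1}-w^{k_j})(x)\ge P_a(w^k-w^{k_j})(x)-e$. By Lemma 3.4 and (5.4),

$$\psi_j^{k+1}(x)\ge P_a\psi_j^k(x)+\frac{V_j}2-e.$$

The last term of $\Psi$ takes the same value at $(k+1,t)$ as at $(k,t-1)$. Adding the terms and using (5.2), we obtain

$$\Psi^{k+1}(x)\ge g(x,a)+P_a\Psi^k(x)+\frac1{48m}\sum_{j=1}^mV_j+\frac\eta{24}-2e\ge g(x,a)+P_a\Psi^k(x).\tag{5.5}$$

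*The policy.* Let $U=\min_k\Psi^k$ entrywise, so that $U\ge0$. We have $\Psi^0\ge2$, whereas

$$\Psi^{3H}\le w^{3H}+\tfrac18+\tfrac18\le\tfrac54.$$

Thus $k(x)\ge1$. Step $k(x)-1$ strictly decreases $\Psi$ at $x$, so it is not truncated. By (5.5),

$$U(x)\ge g(x,\pi(x))+P_{\pi(x)}U(x).$$

Lemma 3.3 gives $J^\pi[g]\le U\le\Psi^{3H}\le w^{3H}+1/4$. ∎

### 5.4 Halving the Error

> **Algorithm 3:** $\mathtt{Refine}(u,D,L)$
>
> 1. Set $R=4L+2D$, $\alpha'=D/(512R)$ and $n'=\lceil96\Lambda RH/(\alpha'D)\rceil$.
> 2. Form $z$ by (5.1), and compute all $P_az(x)$ by products.
> 3. Set $\hat y(x,a)=P_az(x)+\mathtt{Upper}(u-z,R,\alpha',n')(x,a)$.
> 4. For $x=(i,t)$, set $g(x,a)=\max\{0,\ u(x)-r_a(i)-\hat y(x,a)\}$.
> 5. Let $(w,\pi)=\mathtt{Residual}(g/D)$, and return $(u-Dw,\pi)$.

**Lemma 5.4 (Quality and Cost of $\mathtt{Refine}$).** *The routine uses fewer than $H/L$ products and $O(\Lambda H(L^2/D^2+m^3))$ samples per pair. Suppose that $u$ is a $D$-upper table. Then, with probability at least $1-8|S||A|H^2\exp(-\Lambda)$, it returns a $(D/2)$-upper table $u'$ and a policy $\pi$ with $u'-v^\pi\le D/2$.*

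*Proof.* The query bounds follow from the definition of $n'$ and Lemma 5.3.

Assume that the call to $\mathtt{Upper}$ in step 3 satisfies Lemma 5.1, and put $e(x,a)=\hat y(x,a)-P_au(x)\ge0$. Then $g=\max\{0,s-e\}$, so

$$0\le g\le s\le g+e.$$

An optimal policy $\pi^*$ has $J^{\pi^*}[g]\le J^{\pi^*}[s]=u-v^*\le D$. Lemma 5.3 therefore applies to $g/D$, and we assume its conclusions as well. The two assumptions hold together with the stated probability.

The table $u'=u-Dw$ vanishes at $t=0$. It satisfies the Bellman inequalities, because its slack is $s-D(w-P_aw)\ge s-g\ge0$.

Let $B$ be the largest entry of $J^\pi[e]$. Then

$$J^\pi[s]\le J^\pi[g]+B\le Dw+D/4+B\le R+B.$$

Lemma 5.2 holds for every policy, including one that depends on the samples. Together with Lemma 5.1, it gives

$$B\le16\alpha'(2R+B)+\frac{6\Lambda RH}{\alpha'n'}\le\frac D{16}+\frac B2+\frac D{16}.$$

Hence $B\le D/4$, and

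$$u'-v^\pi=J^\pi[s]-Dw\le D/4+B\le D/2.$$

Since $v^\pi\le v^*$, we also have $u'\le v^*+D/2$. ∎

*Proof of Theorem 1.2.* Let $j_0=\lceil\log_2(2H/\epsilon)\rceil$ and $\Lambda=\ln(8|S||A|H^2j_0/\delta)$. Start from the $2H$-upper table $u_t=t\cdot\vec1$. For $j=j_0,\dots,1$, apply $\mathtt{Refine}$ to the current table with

$$D_j=2^j\epsilon,\qquad L_j=\left\lceil\frac{3\cdot2^{j/2}H}{K+1}\right\rceil.$$

By Lemma 5.4, all calls succeed with probability at least $1-\delta$. The last one returns a policy with $v^*-v^\pi\le D_1/2=\epsilon$.

The number of products is an integer smaller than $\frac{K+1}3\sum_{j\ge1}2^{-j/2}<K+1$, so it is at most $K$.

Since $K+1\le H$, we have $L_j\le4\cdot2^{j/2}H/(K+1)$. Thus $\sum_jL_j^2/D_j^2\le16H^2/((K+1)^2\epsilon^2)$, and the number of samples per pair is

$$O\left(\Lambda\left[\frac{H^3}{(K+1)^2\epsilon^2}+Hm^3j_0\right]\right).\qquad∎$$

## 6 The Optimal Query Cost

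*Proof of Corollary 1.3.* Put

$$\ell=\ln(|S||A|),\qquad K_0=\min\left\{H,\frac H{(|S|\epsilon^2)^{1/3}}\right\},\qquad Q=\min\left\{\frac{H^3}{\epsilon^2},\ |S|K_0\right\}.$$

The claimed cost is $\tilde\Theta(|S||A|Q)$.

For the upper bound, Theorem 1.2 with $K=0$ achieves the first term of the corollary, and backward induction achieves the third. If the second term is smaller than both, then $1<K_0<H$. In that case, Theorem 1.2 with $K=\lfloor K_0\rfloor$ has cost $\tilde O(|S||A|(|S|K_0+H))=\tilde O(|S||A|Q)$.

For the lower bound, $|S|\ge H$ implies $K_0\le\min\{H,(H/\epsilon)^{2/3}\}$. Consider a correct $(K,N)$-algorithm.

- If $K=0$, then (1.2) holds by the assumption on $H$ and $H/\epsilon$. Hence $N\ge c|S||A|Q/\ell^2$.
- If $K\ge cK_0/(2\ell^2)$, the products alone cost at least $c|S||A|Q/(2\ell^2)$.
- Otherwise $\bar K\le2K\ell\le cK_0/\ell$, so (1.2) holds. Then $N\ge c|S||A|H^3/(K_0^2\epsilon^2)\ge c|S||A|Q$, because $K_0^3\le H^3/(|S|\epsilon^2)$. ∎

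## 7 Summary and Remarks

Under the hypotheses of Theorem 1.1, $K$ exact products reduce the sample complexity of a finite horizon MDP by a factor of $\tilde\Theta((K+1)^2)$. The schedule of [SWWY17] already has this rate of decay, and its dependence on the horizon can be lowered from $H^5$ to $H^3$. The lower bound also holds if each product may use a different vector for each state-action pair, since the proof is unchanged when $\Pi$ depends on $(i,a)$.

Two ranges remain open. The first is $|S|<8H$, where our cycles may not fit. The second is $K$ beyond about $(HM/\epsilon)^{2/3}$, where the perturbations in our construction no longer define probability distributions. We do not know whether Theorem 1.2 is tight in these ranges. The second range does not affect Corollary 1.3, because the products alone then cost at least the stated bound.

## Appendix A: Value Iteration Facts

*Proof of Lemma 3.3.* The operator $T$ is nonexpansive in $\ell_\infty$, and $\|v_1^*-v_0^*\|_\infty\le1$. This gives the first claim. The second follows by induction on $t$, because $P_a$ preserves inequalities. For the third, $u-v^\pi$ vanishes at $t=0$ and satisfies the recursion that defines $J^\pi[s]$. Taking $\pi$ to be optimal and using $s\ge0$ gives $u\ge v^*$. ∎

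*Proof of Lemma 3.4.* On $[0,R]$ the derivative of $h_R$ lies in $[0,1]$, with $h_R(0)=0$ and $h_R(R)=R/2$. Therefore $y\ge\mathbb EX-e$ implies $h_R(y)\ge h_R(\mathbb EX)-e$. Expanding the square gives $h_R(\mathbb EX)=\mathbb Eh_R(X)+\mathrm{Var}X/(2R)$. ∎
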